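\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\theenumi}

\newcommand{\one}{\mathbf{1}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\onenorm}[1]{\|#1\|_1}
\newcommand{\lr}{\leftrightarrow}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ave}{ave}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Var}{Var}

\title{One-Way Links and the Finite-Time Wisdom of Crowds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
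\maketitle

\begin{abstract}
A crowd that revises its opinions by French-DeGroot averaging stays wise as long as nobody holds a non-negligible share of the influence on the average opinion. Bullo, Fagnani and Franci proved that it suffices to check this after the first round, provided that individuals weigh their neighbors equally and that every link is reciprocated. We determine how much of their theorem survives when at most $m$ links are one-way.

For strongly connected networks of $n$ individuals with equal weights, we bound the influence of every individual at every time, and we construct extremal networks. For fixed $m\ge1$ and a fixed degree bound $\Delta\ge5$, the largest column sum among the first $k\le n$ powers of the influence matrix has worst-case order $k^{1-2^{-m}}$. If degrees are unrestricted and the influence matrix has column sums at most $c$, where $c\ge4$, then the largest share of influence held at any time has worst-case order $\min\{1,(c\,n^{-2^{-m}})^{1/2}\}$, with absolute constants. One-time wisdom persists for $o(n/m)$ rounds and, when $1\le m=o(n)$, it can be lost within $4n/m$ rounds. Thus the finite-time part of the theorem tolerates exactly $o(n)$ one-way links, whereas its infinite-time part fails with one.
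\end{abstract}

\section{Introduction}

\textit{Problem description and motivation.}
In the na\"ive learning model of Golub and Jackson~\cite{GJ}, individuals start from independent noisy estimates of a parameter and repeatedly average the opinions of their neighbors. If $P$ is the influence matrix, the initial error of individual $j$ enters the average opinion at time $k$ with weight equal to the $j$th column average of $P^k$. The crowd is wise at time $k$ when all these weights are small.

Bullo, Fagnani and Franci~\cite{BFF} showed that, in general, wisdom after one round, wisdom after any fixed number of rounds, and wisdom at consensus are different properties. They also found a class in which the first property implies the other two. For equal weights on an undirected graph they proved
\begin{equation}\label{eq:BFF}
\onenorm{\tfrac1nP^k}\le 2\,\onenorm{\tfrac1nP}^{1/2}\qquad\text{for all }k,
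\end{equation}
where $\onenorm{\cdot}$ is the largest column sum \cite[Lemma~5.4 and Theorem~5.3]{BFF}. (We use the numbering of the arXiv version.) Their Example~4 shows that no such bound holds for equal weights on directed graphs, but in that example the number of unreciprocated links is proportional to $n$.

Exact reciprocity is a strong requirement, since a single person who listens to another without being heard violates it. We therefore ask what replaces~\eqref{eq:BFF} when $m$ links are one-way. In particular, we ask how much influence these links can concentrate on one individual, and how quickly.

\smallskip
\textit{Literature review.}
The dynamics goes back to French~\cite{French} and DeGroot~\cite{DeGroot}. Later studies of its effect on collective accuracy include~\cite{TWB,CFP}, which concern the limiting opinions.

The closest earlier work on the loss of reciprocity is by Fagnani and Delvenne~\cite{FD}. They consider nested reversible networks with bounded degrees and finitely many weight values. Under an irreducibility assumption, they prove that changing a fixed finite set of rows preserves wisdom at consensus. Their theorem gives no rate. Acemoglu, Ozdaglar and ParandehGheibi~\cite{AOP} and Como and Fagnani~\cite{CF} bound the effect of local perturbations on the consensus weights in terms of quantities such as the spectral gap or the mixing time. Aksoy, Chung and Peng~\cite{ACP} find the largest possible ratio between two consensus weights in an arbitrary strongly connected digraph. All of these results are about the dominant eigenvector. Examples~2 and~4 of~\cite{BFF} show that this vector can be well spread while one individual dominates at an intermediate time. We know of no earlier bound on the transient influence in terms of the number of one-way links.

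Two of our tools are classical. Lemma~\ref{lem:heat} is a heat kernel bound of Nash type, which we prove by the spectral measure method of Lyons and Oveis Gharan~\cite{LOG}. The truncation in Lemma~\ref{lem:gap} is in the spirit of the De Giorgi--Stampacchia method for elliptic and parabolic equations.

\smallskip
\textit{Contributions.}
All results concern equal weights and at most $m$ one-way links. First, for strongly connected networks and $N=\min\{n,km\}$, we prove
\begin{equation}\label{eq:intro}
\onenorm{P^k}\le \big(n\onenorm{P}\big)^{1/2}+\min\Big\{N,\;34\big(\onenorm{P}\,N^{2-2^{-m}}\big)^{1/2}\Big\},
\end{equation}
together with a companion bound in terms of degrees (Theorem~\ref{thm:upper}). No assumption on degrees, mixing times or self-loops is needed. For $m=0$ this is~\eqref{eq:BFF} with the constant $1$ in place of $2$.

Second, we construct networks showing that the second term in~\eqref{eq:intro} is optimal up to a factor $O(m)$ for all $n,k,m\ge1$ and every bound $c\ge4$ on $\onenorm{P}$. For $k\ge n$ it is optimal up to an absolute constant (Theorem~\ref{thm:lower}). It follows that, for fixed $m\ge1$, a fixed degree bound $\Delta\ge5$ and $k\le n$, the worst-case influence grows like $k^{1-2^{-m}}$. Influence stays bounded on undirected networks of bounded degree, whereas one, two and three one-way links allow it to grow like $k^{1/2}$, $k^{3/4}$ and $k^{7/8}$ (Theorem~\ref{thm:growth}).

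Third, we find the exact one-round condition that guarantees wisdom at all times. For strongly connected networks, a bound $\onenorm{P}\le c_n$ with $c_n\ge4$ forces pre-uniform wisdom if and only if $c_n=o(n^{2^{-m}})$ (Theorem~\ref{thm:iff}). The condition $o(n)$ of~\cite{BFF} thus becomes $o(\sqrt n)$ with one one-way link and $o(n^{1/4})$ with two.

Fourth, we determine how long one-time wisdom lasts. It persists for $o(n/m)$ rounds, and for $1\le m=o(n)$ it can be lost within $4n/m$ rounds. One-time wisdom guarantees finite-time wisdom if and only if $m=o(n)$ (Theorem~\ref{thm:horizon}).

\smallskip
\textit{Paper organization.}
Section~\ref{sec:basic} recalls the wisdom notions and proves a first bound. Section~\ref{sec:lower} presents the lower bounds and counterexamples. Section~\ref{sec:upper} proves~\eqref{eq:intro}. Section~\ref{sec:iff} combines the two sides, and Section~\ref{sec:conclusions} lists what remains open.

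\subsection{Review of notation and preliminary concepts}
We write $V=\{1,\dots,n\}$ and $a_+=\max\{a,0\}$, and $\one$ denotes the all-ones vector.

\smallskip
\textit{Stochastic matrices.}
For a row-stochastic matrix $P$, the \emph{influence} of $j$ at time $k$ is the column sum
\[
\gamma_j(k)=\sum_{i\in V}(P^k)_{ij},\qquad\text{so that}\qquad \onenorm{P^k}=\max_j\gamma_j(k)\in[1,n].
\]
An irreducible $P$ has a unique probability vector $\pi$ with $\pi^\top P=\pi^\top$, and $\pi$ is positive. If $P$ is primitive, then $\gamma_j(k)/n\to\pi_j$ as $k\to\infty$.

\smallskip
\textit{Equal-neighbor models with one-way links.}
Let $W$ be a binary $n\times n$ matrix with no zero row. If $W_{uv}=1$, we write $u\to v$ and call $(u,v)$ a \emph{link} with \emph{tail} $u$; it means that $u$ listens to $v$. The out-degree of $u$ is $d_u=\sum_vW_{uv}$. We write $u\lr v$ if $W_{uv}=W_{vu}=1$ and call such links \emph{mutual}; loops are mutual. All other links are \emph{one-way}, and $\OO$ denotes the set of these links.

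\begin{definition}[Networks with few one-way links]
The class $\PP(n,m)$ consists of the matrices $P=\diag(W\one)^{-1}W$ with $W$ as above and $|\OO|\le m$.
\end{definition}

Thus $\PP(n,0)$ is the class of equal-neighbor matrices of~\cite{BFF}, and the other members of $\PP(n,m)$ are directed equal-neighbor matrices. Irreducibility of $P$ means that the network is strongly connected.

\section{Wisdom with one-way links: definitions and basic results}\label{sec:basic}

Opinions evolve by $x(k+1)=Px(k)$. The initial opinions are independent Gaussian variables with mean $\mu$ and variance $\sigma^2>0$. The error $\ave(x(k))-\mu$ of the average opinion is a centered Gaussian variable with variance $\sigma^2\sum_j(\gamma_j(k)/n)^2$. Hence
\begin{equation}\label{eq:var}
\sigma^2\onenorm{\tfrac1nP^k}^2\le\Var[\ave(x(k))]\le\sigma^2\onenorm{\tfrac1nP^k}.
\end{equation}
We use the following forms of the wisdom notions; see \cite[Theorem~2.2 and Definition~2.4]{BFF}.

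\begin{definition}[Wisdom notions]
Let $P^{[n]}$ be a sequence of $n\times n$ stochastic matrices. With all limits taken as $n\to\infty$, the sequence is
\begin{enumerate}
\item \emph{one-time wise} if $\onenorm{\frac1nP^{[n]}}\to0$;
\item \emph{finite-time wise} if $\onenorm{\frac1n(P^{[n]})^k}\to0$ for each fixed $k$;
\item \emph{pre-uniformly wise} if $\sup_k\onenorm{\frac1n(P^{[n]})^k}\to0$;
\item \emph{wise} if the matrices are primitive and $\|\pi^{[n]}\|_\infty\to0$.
\end{enumerate}
\end{definition}

For $P\in\PP(n,m)$ we work with the \emph{density} $f_t(u)=\gamma_u(t)/d_u$ and its \emph{excess} $e_t=(f_t-1)_+$. The density satisfies
\begin{equation}\label{eq:density}
d_uf_{t+1}(u)=\sum_{v:\,v\to u}f_t(v),\qquad 0<f_0\le1,\qquad \sum_ud_uf_t(u)=n.
\end{equation}
It is helpful to think of $d_uf_t(u)$ as a mass at $u$, which sends $f_t(u)$ along each of its links. Excess can only be created by one-way links.

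\begin{lemma}[Total excess]\label{lem:excess}
Every $P\in\PP(n,m)$ satisfies $\sum_ud_ue_t(u)\le\min\{n,tm\}$ for all $t\ge0$.
\end{lemma}

\begin{proof}
The bound $n$ follows from $e_t\le f_t$. Let $m_u$ be the number of one-way links entering $u$. The in-degree of $u$ is at most $d_u+m_u$, so~\eqref{eq:density} gives
\[
d_u\big(f_{t+1}(u)-1\big)\le\sum_{v:\,v\to u}e_t(v)+m_u.
\]
The right side is nonnegative, so it also bounds $d_ue_{t+1}(u)$. Summing over $u$ shows that $\sum_ud_ue_t(u)$ grows by at most $m$ in each step. Finally, $e_0=0$.
\end{proof}

\begin{lemma}[A first bound on influence]\label{lem:first}
Let $P\in\PP(n,m)$, not necessarily irreducible. For all $j$ and all $k\ge1$,
\begin{equation}\label{eq:split}
\gamma_j(k)\le\big(n\gamma_j(1)\big)^{1/2}+\sum_{v:\,v\to j}e_{k-1}(v)\le\big(n\gamma_j(1)\big)^{1/2}+\min\{n,km\}.
\end{equation}
\end{lemma}

\begin{proof}
We have $\gamma_j(k)=\sum_{v\to j}f_{k-1}(v)$ and $f_{k-1}\le f_{k-1}^{1/2}+e_{k-1}$. By the Cauchy--Schwarz inequality,
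\[
\sum_{v\to j}f_{k-1}(v)^{1/2}\le\Big(\sum_vd_vf_{k-1}(v)\Big)^{1/2}\Big(\sum_{v\to j}\frac1{d_v}\Big)^{1/2}=\big(n\gamma_j(1)\big)^{1/2}.
\]
The second inequality in~\eqref{eq:split} follows from Lemma~\ref{lem:excess} and $d_v\ge1$.
\end{proof}

\section{Lower bounds and counterexamples}\label{sec:lower}

This section shows how much influence a few one-way links can produce.

\begin{theorem}[Lower bounds on influence]\label{thm:lower}
Let $\kappa=10^{-7}$, let $n,k\ge1$, and put $K=\min\{n,k\}$.
\begin{enumerate}
\item\label{low:c} For every $m\ge1$ and every real $c\ge4$, there is a primitive $P\in\PP(n,m)$ with $\onenorm P\le c$ and
\[
\max_{t\le k}\onenorm{P^t}\ge\kappa\min\big\{K,\ (c\,K^{2-2^{-m}})^{1/2}\big\}.
\]
\item\label{low:deg} For every $m\ge1$ and every integer $\Delta\ge5$, there is a primitive $P\in\PP(n,m)$ with all in- and out-degrees at most $\Delta$ and
\[
\max_{t\le k}\onenorm{P^t}\ge\kappa\min\big\{K,\ \Delta K^{1-2^{-m}}\big\}.
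\]
\item\label{low:pi} For every $m\ge0$ and every real $c\ge4$, there is a primitive $P\in\PP(n,m)$ with $\onenorm P\le c$ and
\[
\|\pi\|_\infty\ge\kappa\min\big\{1,\ (c\,n^{-2^{-m}})^{1/2}\big\}.
\]
\end{enumerate}
\end{theorem}

The networks are built from one gadget. A \emph{ratchet of order} $a\ge3$ consists of a path of $a-1$ mutual edges between a \emph{bottom} node and a \emph{top} node, together with a one-way link from the bottom to the top. In equilibrium it multiplies the density by $a$.

\begin{definition}[Ratchet networks]\label{def:ratchet}
Let $\HH$ be a connected undirected graph with a distinguished node $o$, and let $\vol(\HH)$ be the sum of its degrees. Given integers $r,p\ge1$ and $a_1,\dots,a_p\ge3$, put
\[
A=a_1\cdots a_p,\qquad M=A\Big(\vol(\HH)+2r\sum_{i=1}^p\frac{a_i}{a_1\cdots a_{i-1}}\Big).
\]
Let $B$ be the least number of the form $2^{h+1}-1$ with $rB\ge20M$. For $n>42M$, the \emph{ratchet network} on $n$ nodes is obtained as follows.
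\begin{enumerate}
\item Attach $r$ identical \emph{arms} to $o$. An arm has nodes $z_0=o,z_1,\dots,z_p$ and, for each $i$, a ratchet of order $a_i$ with bottom $z_i$ and top $z_{i-1}$.
\item In each arm, make $z_p$ the root of an undirected complete binary tree with $B$ nodes.
\item Arrange the remaining nodes in an undirected path that is attached to the node $z_p$ of the first arm and ends in a loop.
\end{enumerate}
\end{definition}

\begin{lemma}[Influence in a ratchet network]\label{lem:ratchet}
The ratchet network is well defined, and its matrix is primitive and belongs to $\PP(n,rp)$. Nodes outside $\HH$ have out-degree at most $5$, and in-degree and column sum at most $4$. Moreover,
\[
\pi_o\ge\frac{Ad_o}{6n},\qquad\text{and}\qquad\gamma_o(t)\ge\frac{Ad_o}{80}\quad\text{for some }t\le\frac{164M}{r}.
\]
\end{lemma}

\begin{proof}
Define $g=1$ on the trees and on the final path, and $g=A$ on $\HH$. Along the $i$th ratchet of each arm, let $g$ increase by $g(z_i)$ across each edge from bottom to top. Then $g(z_{i-1})=a_ig(z_i)$, which is consistent with $g(o)=A$.

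Let $U_0$ consist of $\HH$ and of all ratchet nodes other than the $r$ roots $z_p$. The $i$th ratchet has fewer than $2a_i$ links, and $g\le A/(a_1\cdots a_{i-1})$ on it. Therefore
\begin{equation}\label{eq:capacity}
|U_0|\le\sum_{u\in U_0}d_ug(u)\le M.
\end{equation}
Since $M\ge r$, the minimality of $B$ gives $B\le41M/r$. So $\HH$ and steps (i) and (ii) use at most $42M<n$ nodes, and the network is well defined. It is connected through its mutual links and has a loop, so it is primitive. The degree bounds can be read off the construction, and a column sum is at most the corresponding in-degree.

\emph{The equilibrium.} Let each node $u$ send $g(u)$ along each of its links. In the $i$th ratchet, the one-way link carries $g(z_i)$ upward and each mutual edge carries a net amount $g(z_i)$ downward. All other edges carry no net flow. Hence $d_ug(u)=\sum_{v\to u}g(v)$ for all $u$, and $\pi_u$ is proportional to $d_ug(u)$. By~\eqref{eq:capacity}, $\sum_ud_ug(u)\le M+5n\le6n$, which proves the bound on $\pi_o$. Also $f_0\le1\le g$, so~\eqref{eq:density} gives $f_t\le g$ for all $t$.

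\emph{The supply from the trees.} Put $T=4B$. For a position $u$ along an arm, let $\Gamma(u)$ be the sum of $\sum_{t<T}f_t(u)$ over the $r$ arms. In particular, $\Gamma(z_0)=r\sum_{t<T}f_t(o)$.

Consider the Markov chain with transition matrix $P$, started in one of the trees. From a non-root node whose subtree has $B'$ nodes, the expected time to reach the parent is $2B'-1$; this follows by induction on the subtree. The expected time to reach the root is thus at most $\sum_{l=0}^{h-1}(2^{l+2}-3)<2B$. By Markov's inequality, the chain visits the root before time $T$ with probability at least $1/2$. Summing over the $B$ starting nodes gives $\sum_{t<T}\gamma_{z_p}(t)\ge B/2$ in each arm. Since $d_{z_p}\le5$,
\begin{equation}\label{eq:supply}
\Gamma(z_p)\ge rB/10,\qquad\text{and so}\qquad\Gamma(z_p)-M\ge rB/20.
\end{equation}

\emph{The amplification.} Take a mutual edge of the $i$th ratchet, with lower end $u$ and upper end $v$. Let $U\subseteq U_0$ consist of $\HH$ and, in every arm, of the nodes on the same side of this edge as $o$. In each arm, the links entering $U$ are $u\to v$ and $z_i\to z_{i-1}$, and the only link leaving $U$ is $v\to u$. The mass gained by $U$ between times $0$ and $T$ is therefore $\Gamma(u)+\Gamma(z_i)-\Gamma(v)$. This gain is at most $M$, by $f_T\le g$ and~\eqref{eq:capacity}. Hence
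\[
\Gamma(v)-\Gamma(u)\ge\Gamma(z_i)-M.
\]
Summing over the $a_i-1$ edges gives $\Gamma(z_{i-1})-M\ge a_i(\Gamma(z_i)-M)$. Together with~\eqref{eq:supply}, this yields $\Gamma(z_0)\ge ArB/20$. Thus $f_t(o)\ge A/80$ for some $t<4B\le164M/r$.
\end{proof}

To prove the theorem, we choose the orders of the ratchets to grow doubly exponentially.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The path with a loop at each end gives a primitive, doubly stochastic matrix in $\PP(n,0)$. It proves \ref{low:c} and \ref{low:deg} when $K<40000$, and \ref{low:pi} when $n<40000$. We exclude these cases from now on.

\emph{The graph $\HH$.} For real $\lambda\ge2$ and $c\ge4$, put
\[
c'=\min\{c-2,\lambda\},\qquad\delta=\lfloor(\lambda/c')^{1/2}\rfloor,\qquad D=\delta\lfloor c'\rfloor.
\]
Let $\HH(\lambda,c)$ be the complete bipartite graph with sides of sizes $\delta$ and $D$, with $o$ on the side of size $\delta$. Its volume is $2\delta D\le2\lambda$. The column sums of its equal-neighbor matrix are $D/\delta$ and $\delta/D$, both at most $c-2$. The degree of $o$ is
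\begin{equation}\label{eq:D}
D\ge\tfrac14(\lambda c')^{1/2}\ge\tfrac14\min\{\lambda,(c\lambda/2)^{1/2}\}.
\end{equation}

\emph{The ratchets.} Let $m\ge1$ and $L=K/5000\ge8$. Let $p$ be the largest integer in $\{1,\dots,m\}$ with $2^p2^{2^p}\le L$, and put
\[
\lambda=(L/2^p)^{2^{-p}}\ge2,\qquad a_i=\big\lceil2\lambda^{2^{i-1}}\big\rceil,\qquad r=1.
\]
If $p=m$, then $\lambda\le K^{2^{-m}}$. If $p<m$, the maximality of $p$ gives $\lambda<4\sqrt2$. In both cases
\begin{equation}\label{eq:lambda}
\lambda\le6K^{2^{-m}}.
\end{equation}
Rounding up changes the product of the $a_i$ by a factor at most $\prod_{i\ge1}(1+2^{-1-2^{i-1}})\le e^{1/2}<2$. Also $a_i\le3\lambda^{2^{i-1}}$ and $a_1\cdots a_{i-1}\ge2^{i-1}\lambda^{2^{i-1}-1}$. Therefore
\[
\frac L\lambda\le A\le\frac{2L}\lambda,\qquad\sum_{i=1}^p\frac{a_i}{a_1\cdots a_{i-1}}\le6\lambda.
\]
For any $\HH$ of volume at most $2\lambda$, we get $M\le28L$ and hence $164M<K$. So Lemma~\ref{lem:ratchet} applies, and the time that it provides is at most $k$.

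\emph{Statement \ref{low:c}.} Take $\HH=\HH(\lambda,c)$. Attaching the arm increases the column sum of $o$ by at most $2$ and increases no other column sum in $\HH$. Hence $\onenorm P\le c$. By~\eqref{eq:D} and~\eqref{eq:lambda},
\begin{equation}\label{eq:Ad}
Ad_o\ge\frac L{14}\min\big\{1,(c\,K^{-2^{-m}})^{1/2}\big\},
\end{equation}
and Lemma~\ref{lem:ratchet} gives the claim.

\emph{Statement \ref{low:deg}.} Let $\HH$ be the star with center $o$ and $\min\{\Delta-2,\lfloor\lambda\rfloor\}$ leaves. All degrees in the network are then at most $\Delta$. Since $d_o\ge\frac12\min\{\Delta,\lambda\}$, we have $Ad_o\ge\frac L{12}\min\{1,\Delta K^{-2^{-m}}\}$, and Lemma~\ref{lem:ratchet} gives the claim.

\emph{Statement \ref{low:pi}.} For $m\ge1$, take $k=n$ and combine~\eqref{eq:Ad} with the bound on $\pi_o$ in Lemma~\ref{lem:ratchet}. For $m=0$, take $\HH(n/2,c)$, which has at most $n/2+1$ nodes. Attach to $o$ a path through the remaining nodes, ending in a loop. The column sums are at most $c$ and the degrees sum to at most $3n$. Hence $\pi_o\ge D/(3n)\ge\frac1{24}\min\{1,(c/n)^{1/2}\}$.
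\end{proof}

The proof above places the one-way links in series, which concentrates influence. Placing them in parallel makes the loss of wisdom happen sooner.

\begin{example}[With $m$ one-way links, a one-time wise crowd can fail within $4n/m$ rounds]\label{ex:parallel}
Let $1\le m=m_n=o(n)$. Put
\[
L=n/200,\qquad a=\lfloor(L/m)^{1/2}\rfloor,\qquad D=\lfloor L/a\rfloor,
\]
so that $a\ge3$ for large $n$. Take the ratchet network with $r=m$, $p=1$ and $a_1=a$, where $\HH$ is the star with center $o$ and $D$ leaves. Here $M=2aD+2ma^2\le n/50$ and $Ad_o\ge aD\ge L/2$. By Lemma~\ref{lem:ratchet},
\[
\pi_o\ge\frac1{2400},\qquad\text{and}\qquad\frac{\gamma_o(t)}n\ge\frac1{32000}\quad\text{for some }t\le\frac{4n}m.
\]
On the other hand, $\gamma_o(1)\le D+2m=o(n)$, and all other column sums of $P$ are at most $4$. The sequence is therefore one-time wise but not wise. It does not even have a prominent family in the sense of~\cite{BFF}, that is, a set of $o(n)$ individuals whose column sums add up to order $n$. All of this holds already for $m=1$.
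\end{example}

\begin{example}[With order $n$ one-way links, a one-time wise crowd can fail in the second round]\label{ex:two}
Start from the path on $V$ with a loop at each end, and let $q=\lfloor(\min\{m,n\}/8)^{1/2}\rfloor$. If $q\ge1$, choose among the even-numbered nodes a node $o$, a set of $q$ intermediaries, and $q$ followers for each intermediary, all distinct. Add a one-way link from each follower to its intermediary and from each intermediary to $o$. This uses $q^2+q\le m$ links, the matrix is primitive, and all out-degrees are at most $3$. We have $\onenorm P\le q+2=O(\sqrt n)$, whereas $\gamma_o(2)\ge q^2/9$.
\end{example}

\section{An upper bound on influence at every time}\label{sec:upper}

We now show that no strongly connected network does substantially better than ratchets in series.

\begin{theorem}[Upper bounds on influence]\label{thm:upper}
Let $P\in\PP(n,m)$ be irreducible, let $k\ge1$, and put $N=\min\{n,km\}$. Every individual $j$ satisfies
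\begin{align}
\gamma_j(k)&\le\big(n\gamma_j(1)\big)^{1/2}+\min\Big\{N,\ 34\big(\gamma_j(1)\,N^{2-2^{-m}}\big)^{1/2}\Big\},\label{eq:up-c}\\
\gamma_j(k)&\le d_j+\min\Big\{N,\ 34^2\,d_j\,N^{1-2^{-m}}\Big\}.\label{eq:up-d}
\end{align}
For $m=0$, both minima are zero.
\end{theorem}

\begin{remark}
Since $N\le m\min\{n,k\}$, Theorem~\ref{thm:lower} shows that the two minima are optimal up to a factor $O(m)$, and up to an absolute constant when $k\ge n$. Irreducibility cannot be dropped. Give one end of an undirected path a one-way link to a new node whose only out-link is a loop. Then $m=1$ and the degrees are bounded, but the influence of the new node tends to $n$.
\end{remark}

If there are no one-way links, the theorem follows from Lemmas~\ref{lem:excess} and~\ref{lem:first}. The bounds are nondecreasing in $m$, so for the rest of this section we assume $|\OO|=m\ge1$. Fix $k$ and define the \emph{envelope}
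\[
F(u)=\max_{0\le t\le k}f_t(u)>0.
\]
The plan is to show that $F$ cannot rise far above the values at the tails of the one-way links that lie below it. The difficulty is that different nodes reach their maxima at different times, so $F$ does not inherit the bound on total mass that holds for each $f_t$. We need three lemmas.

\begin{lemma}[Flux across a level of the envelope]\label{lem:flux}
The envelope has the following properties.
\begin{enumerate}
\item\label{flux:min} $\min_uF(u)\le1$.
\item\label{flux:sub} If $F(u)>1$, then $d_uF(u)\le\sum_{v\to u}F(v)$.
\item\label{flux:cut} If $b>1$ and $S=\{u:F(u)\ge b\}$, then
\begin{equation}\label{eq:flux}
\sum_{\substack{u\in S,\ v\notin S\\u\lr v}}\big(F(u)-F(v)\big)+\sum_{\substack{(u,v)\in\OO\\u\in S,\ v\notin S}}F(u)\ \le\sum_{\substack{(v,u)\in\OO\\v\notin S,\ u\in S}}F(v).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Let $u$ minimize $\pi_u$. Then $\one^\top\le\pi^\top/\pi_u$, and multiplying by $P^t$ gives $\gamma_u(t)\le1$ for all $t$. This proves~\ref{flux:min}. If $F(u)>1$, the maximum defining $F(u)$ is attained at some $t\ge1$, so~\ref{flux:sub} follows from~\eqref{eq:density}. Now sum~\ref{flux:sub} over $u\in S$. Every link with both ends in $S$ contributes the value of $F$ at its tail to both sides. Canceling these terms leaves~\eqref{eq:flux}.
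\end{proof}

\begin{lemma}[Heat kernel bound]\label{lem:heat}
Let $U$ be a nonempty proper subset of $V$. Define the $U\times U$ matrix $Q$ by $Q_{uv}=1/d_u$ if $u\lr v$, and $Q_{uv}=0$ otherwise. Then, for all $u,v\in U$ and $t\ge0$,
\[
q_t(u,v):=\frac{(Q^t)_{uv}}{d_v}\le\frac4{\sqrt{t+1}}.
\]
\end{lemma}

\begin{proof}
The matrix $Q$ is substochastic and self-adjoint for the inner product $\langle\phi,\phi'\rangle=\sum_{u\in U}d_u\phi(u)\phi'(u)$. Let $\|\cdot\|$ be the associated norm. Let $\ell_u$ count the links out of $u$ that are one-way or leave $U$. Then
\[
\EE(\phi):=\|\phi\|^2-\langle\phi,Q\phi\rangle=\frac12\sum_{\substack{u,v\in U\\u\lr v}}\big(\phi(u)-\phi(v)\big)^2+\sum_{u\in U}\ell_u\phi(u)^2.
\]
Fix $u\in U$, and follow a shortest directed path from $u$ to $V\setminus U$ until the first link that is one-way or leaves $U$. This gives distinct nodes $u=u_0,\dots,u_h$ of $U$, consecutively joined by mutual links, with $\ell_{u_h}\ge1$. Write $y_i=\phi(u_i)$ for $i\le h$, and $y_{h+1}=0$. By the Cauchy--Schwarz inequality,
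\begin{equation}\label{eq:nash}
\phi(u)^2=\sum_{i=0}^h(y_i-y_{i+1})(y_i+y_{i+1})\le2\,\EE(\phi)^{1/2}\|\phi\|.
\end{equation}

Let $(\phi_l)$ be an orthonormal eigenbasis of $Q$, with eigenvalues $\omega_l\in[-1,1]$. For $0<\theta\le1$, let $I$ be either $\{l:\omega_l\ge\theta\}$ or $\{l:\omega_l\le-\theta\}$. Put
\[
\phi=\sum_{l\in I}\phi_l(u)\phi_l,\qquad\rho=\sum_{l\in I}\phi_l(u)^2=\phi(u)=\|\phi\|^2.
\]
Since $Q\ge0$, we have $\langle|\phi|,Q|\phi|\rangle\ge|\langle\phi,Q\phi\rangle|\ge\theta\rho$, so $\EE(|\phi|)\le(1-\theta)\rho$. Applying~\eqref{eq:nash} to $|\phi|$ gives $\rho\le2\sqrt{1-\theta}$. Hence $\sum_{|\omega_l|\ge\theta}\phi_l(u)^2\le4\sqrt{1-\theta}$. For $t\ge1$, Jensen's inequality now yields
\[
\sum_l|\omega_l|^t\phi_l(u)^2\le4\int_0^1t\theta^{t-1}\sqrt{1-\theta}\,d\theta\le4\Big(\int_0^1t\theta^{t-1}(1-\theta)\,d\theta\Big)^{1/2}=\frac4{\sqrt{t+1}}.
\]
Since $q_t(u,v)=\sum_l\omega_l^t\phi_l(u)\phi_l(v)$, the claim for $t\ge1$ follows from the Cauchy--Schwarz inequality. For $t=0$ it follows from $d_v\ge1$.
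\end{proof}

The next lemma is the main step. It bounds a level of the envelope using only the one-way links whose tails lie below that level.

\begin{lemma}[Recursive level bound]\label{lem:gap}
Let $1<b\le\max_uF(u)$, and put
\[
s=\sum_{(u,v)\in\OO:\ F(u)<b}F(u).
\]
Then $s>0$ and $b\le1+s+32\sqrt{Ns}$.
\end{lemma}

\begin{proof}
Let $S=\{F\ge b\}$ and $U=V\setminus S$. Both sets are nonempty, by the choice of $b$ and Lemma~\ref{lem:flux}\ref{flux:min}. By irreducibility some link leaves $S$, so the left side of~\eqref{eq:flux} is positive. The right side is at most $s$. Hence $s>0$.

\emph{Step 1: truncation.} For $0\le t\le k$, define
\[
\psi=\Big(F-\frac{1+b}2\Big)_+,\qquad w_t=(f_t-1-2\psi)_+.
\]
Then $w_0=0$. Also $w_t\le e_t$, so $\sum_ud_uw_t(u)\le N$ by Lemma~\ref{lem:excess}. Taking the maximum over time gives
\begin{equation}\label{eq:tent}
\max_{0\le t\le k}w_t(u)=\big(F(u)-1-2\psi(u)\big)_+=\big(\min\{F(u)-1,\ b-F(u)\}\big)_+.
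\end{equation}
In particular, $w_t$ vanishes on $S$.

\emph{Step 2: a source of small total mass.} Put
\[
\alpha(u)=\sum_{v:\,(v,u)\in\OO}F(v),\qquad\Lambda(u)=\sum_{v:\,v\lr u}\big(\psi(v)-\psi(u)\big),\qquad\nu=2(\Lambda+\alpha).
\]
We claim that
\begin{equation}\label{eq:nu}
\nu\ge0\qquad\text{and}\qquad\sum_{u\in U}\nu(u)\le2s.
\end{equation}
If $\psi(u)=0$, then $\Lambda(u)\ge0$. If $\psi(u)>0$, then $F(u)>1$ and $\psi(v)-\psi(u)\ge F(v)-F(u)$ for all $v$. The node $u$ has at most $d_u$ mutual neighbors, so Lemma~\ref{lem:flux}\ref{flux:sub} gives $\Lambda(u)+\alpha(u)\ge0$. This proves $\nu\ge0$.

In $\sum_{u\in U}\Lambda(u)$, the edges inside $U$ cancel. For $v\in S$ and $u\in U$ we have $\psi(v)-\psi(u)\le F(v)-F(u)$. So this sum is at most the first sum in~\eqref{eq:flux}. Next, $\sum_{u\in U}\alpha(u)$ equals the second sum in~\eqref{eq:flux} plus the sum of $F$ over the tails of the one-way links inside $U$. By~\eqref{eq:flux}, $\sum_{u\in U}(\Lambda(u)+\alpha(u))$ is therefore at most the sum of $F$ over the tails of all one-way links that start in $U$. That sum is $s$, which proves~\eqref{eq:nu}.

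\emph{Step 3: comparison with a reversible chain.} Let $u\in U$ and $t<k$. In~\eqref{eq:density}, use $f_t\le w_t+1+2\psi$ on the mutual links and $f_t\le F$ on the one-way links. Since $u$ has at most $d_u$ mutual neighbors,
\[
d_u\big(f_{t+1}(u)-1-2\psi(u)\big)\le\sum_{v\lr u}w_t(v)+2\Lambda(u)+\alpha(u)\le\sum_{v\lr u}w_t(v)+\nu(u).
\]
The last expression is nonnegative, and $w_t=0$ on $S$. With $Q$ as in Lemma~\ref{lem:heat}, we obtain
\[
w_{t+1}(u)\le(Qw_t)(u)+\nu(u)/d_u\qquad\text{for }u\in U.
\]
Let $T\ge0$ be an integer and $t\le k$. Iterate this inequality $\min\{t,T\}$ times, using $w_0=0$ if $t<T$. Lemma~\ref{lem:heat} and~\eqref{eq:nu} give
\[
w_t(u)\le N\max_vq_T(u,v)+2s\sum_{\tau<T}\max_vq_\tau(u,v)\le\frac{4N}{\sqrt{T+1}}+16s\sqrt T.
\]
The choice $T=\lfloor N/(4s)\rfloor$ yields $w_t(u)\le R:=16\sqrt{Ns}$.

\emph{Step 4: crossing the gap.} By~\eqref{eq:tent}, $F$ takes no value in the open interval $(1+R,\,b-R)$. If $b\le1+2R$, we are done. Otherwise, apply~\eqref{eq:flux} to $S'=\{F\ge b-R\}$, which is a nonempty proper subset of $V$. Some link $(u,v)$ leaves $S'$, and it has $F(u)\ge b-R$ and $F(v)\le1+R$. Whether it is mutual or one-way, it contributes at least $b-1-2R$ to the left side of~\eqref{eq:flux}, where all terms are positive. The right side is at most $s$. Thus $b\le1+s+2R$.
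\end{proof}

It remains to apply this bound once for each one-way link.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
List the values of $F$ at the tails of the $m$ one-way links, with multiplicity, as $\beta_1\le\dots\le\beta_m$. Put $\beta_{m+1}=\max_uF(u)$ and $s_i=1+\beta_1+\dots+\beta_i$.

We have $\beta_1\le1$, since otherwise $b=\beta_1$ would give $s=0$ in Lemma~\ref{lem:gap}. For $1\le i\le m$,
\[
\beta_{i+1}\le s_i+32\sqrt{Ns_i}.
\]
This is trivial if $\beta_{i+1}\le1$. Otherwise it follows from Lemma~\ref{lem:gap} with $b=\beta_{i+1}$, for which $1+s\le s_i$.

Let $\rho_i=\min\{1,s_i/N\}$. If $s_i\le N$, then $s_{i+1}\le2s_i+32\sqrt{Ns_i}\le34\sqrt{Ns_i}$, so $\rho_{i+1}\le34\sqrt{\rho_i}$. The last inequality is also true if $s_i>N$, because then $\rho_i=1$. Hence
\[
\frac{\rho_{i+1}}{34^2}\le\Big(\frac{\rho_i}{34^2}\Big)^{1/2},\qquad\frac{\rho_1}{34^2}\le\frac1N,
\]
and so $\rho_{m+1}\le34^2N^{-2^{-m}}$. For $t\le k$ we have $e_t\le N$ by Lemma~\ref{lem:excess}, and $e_t\le F\le s_{m+1}$. Consequently,
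\begin{equation}\label{eq:maxexcess}
e_t(u)\le N\rho_{m+1}\le34^2N^{1-2^{-m}}\qquad\text{for all }u\in V\text{ and }t\le k.
\end{equation}

Since $\gamma_j(k)\le d_j+d_je_k(j)$, inequality~\eqref{eq:up-d} follows from~\eqref{eq:maxexcess} and Lemma~\ref{lem:excess}. The same two facts give
\[
\sum_{v\to j}e_{k-1}(v)\le\Big(\sum_vd_ve_{k-1}(v)\Big)^{1/2}\Big(\sum_{v\to j}\frac{e_{k-1}(v)}{d_v}\Big)^{1/2}\le34\big(\gamma_j(1)\,N^{2-2^{-m}}\big)^{1/2}.
\]
Substituting this into~\eqref{eq:split} proves~\eqref{eq:up-c}.
\end{proof}

\section{Necessary and sufficient conditions for wisdom with one-way links}\label{sec:iff}

We now combine the upper and lower bounds. As before, $\kappa=10^{-7}$. The first result identifies the exponent with which influence can grow over time.

\begin{theorem}[Growth of influence under bounded degrees]\label{thm:growth}
Let $m\ge1$, $\Delta\ge5$ and $1\le k\le n$ be integers. Over the irreducible $P\in\PP(n,m)$ with out-degrees at most $\Delta$,
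\[
\kappa\,k^{1-2^{-m}}\le\max_P\ \max_{t\le k}\onenorm{P^t}\le1157\,\Delta\,m\,k^{1-2^{-m}}.
\]
\end{theorem}

\begin{proof}
The lower bound follows from Theorem~\ref{thm:lower}\ref{low:deg}, and the upper bound from~\eqref{eq:up-d}.
\end{proof}

The second result gives the sharp counterpart of~\eqref{eq:BFF} for every number of one-way links.

\begin{theorem}[The one-round condition for wisdom at all times]\label{thm:iff}
Let $n\ge1$, $m\ge0$ and $c\ge4$, and put $\varepsilon=\min\{1,(c\,n^{-2^{-m}})^{1/2}\}$. Over the irreducible $P\in\PP(n,m)$ with $\onenorm P\le c$,
\begin{equation}\label{eq:law}
\kappa\,\varepsilon\le\max_P\ \sup_k\onenorm{\tfrac1nP^k}\le35\,\varepsilon.
\end{equation}
Moreover, for integers $m_n\ge0$ and reals $c_n\ge4$, the following statements are equivalent:
\begin{enumerate}
\item\label{iff:1} $c_n=o\big(n^{2^{-m_n}}\big)$;
\item\label{iff:2} every sequence of irreducible $P^{[n]}\in\PP(n,m_n)$ with $\onenorm{P^{[n]}}\le c_n$ is pre-uniformly wise;
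\item\label{iff:3} every sequence of primitive $P^{[n]}\in\PP(n,m_n)$ with $\onenorm{P^{[n]}}\le c_n$ is wise.
\end{enumerate}
\end{theorem}

\begin{proof}
The upper bound in~\eqref{eq:law} follows from~\eqref{eq:up-c}, using $N\le n$, $c/n\le c\,n^{-2^{-m}}$ and $\onenorm{P^k}\le n$. A primitive matrix satisfies $\|\pi\|_\infty\le\sup_k\onenorm{\frac1nP^k}$, so the lower bound follows from Theorem~\ref{thm:lower}\ref{low:pi}. The upper bound shows that \ref{iff:1} implies \ref{iff:2}. The inequality for $\|\pi\|_\infty$ shows that \ref{iff:2} implies \ref{iff:3}. Finally, Theorem~\ref{thm:lower}\ref{low:pi} shows that \ref{iff:3} implies \ref{iff:1}.
\end{proof}

For constant $c_n$, condition~\ref{iff:1} says that $\log_2\log n-m_n\to+\infty$. The last result describes what one-time wisdom alone guarantees.

\begin{theorem}[The duration of one-time wisdom]\label{thm:horizon}
Let $m_n\ge1$, and consider sequences $P^{[n]}\in\PP(n,m_n)$.
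\begin{enumerate}
\item\label{hor:1} If the sequence is one-time wise and $k_n=o(n/m_n)$, then $\max_{k\le k_n}\onenorm{\frac1n(P^{[n]})^k}\to0$.
\item\label{hor:2} If $m_n=o(n)$, then there are a primitive, one-time wise sequence that is not wise and times $k_n\le4n/m_n$ such that $\liminf_n\Var[\ave(x^{[n]}(k_n))]>0$.
\item\label{hor:3} Every one-time wise sequence is finite-time wise if and only if $m_n=o(n)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:first} gives $\onenorm{\frac1nP^k}\le\onenorm{\frac1nP}^{1/2}+km/n$. This proves~\ref{hor:1} and the sufficiency in~\ref{hor:3}. Statement~\ref{hor:2} follows from Example~\ref{ex:parallel} and~\eqref{eq:var}. If $\limsup_nm_n/n>0$, then the sequence in Example~\ref{ex:two} is one-time wise and has $\limsup_n\onenorm{\frac1n(P^{[n]})^2}>0$. This proves the necessity in~\ref{hor:3}.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

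The equal-neighbor theorem of Bullo, Fagnani and Franci has two parts that respond very differently to a loss of reciprocity. Its finite-time conclusion holds with any $o(n)$ one-way links. Its conclusion for all times fails with a single one. In strongly connected networks, each additional one-way link halves the exponent of $n$ in the admissible one-time influence.

Two questions remain open. First, for $k<n$ and growing $m$, our bounds on the contribution of one-way links differ by a factor of order at most $m$. Closing this gap would require the best allocation of links between series and parallel use. Second, our positive results bound the error at each time separately. We have not shown that the condition of Theorem~\ref{thm:iff} also gives uniform wisdom in the sense of~\cite{BFF}, which concerns the largest error along a whole trajectory.

\end{document}
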